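# From Treewidth to Tight Bounds: The Limits of Exact Safety Stock Placement with Square-Root Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blaettchen, Calmon, Hall, and Tawarmalani (2026) solve the Guaranteed Service Model with a linear program (LP) of size $O(nM^{2\omega+2})$, where $n$ is the number of stages, $M$ the maximum replenishment time, and $\omega$ the treewidth of the network. Their LP accepts arbitrary cost functions. We ask how much smaller it can be made for the classical square-root costs, for which the dependence on $M$ disappears on trees. For every fixed $\omega\ge2$, the worst-case saving is essentially nothing. For every $\varepsilon>0$, all large $M$, and all $n\ge M^\varepsilon$, we construct networks on which every exact LP, with holding costs entering only through its objective, needs $nM^{2\omega+2-\varepsilon}$ inequalities. On networks with at most $M^\varepsilon$ stages, $M^{2\omega+2-\varepsilon}$ inequalities are needed even if every holding cost is known in advance to within 1%. These bounds are unconditional. The same construction excludes algorithms that run in time $M^{2\omega-\varepsilon}$ times a polynomial in the input length, assuming the Strong Exponential Time Hypothesis. For $\omega\ge3$, the Max-3-SAT hypothesis raises the excluded exponent to $2\omega+2-\varepsilon$.

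**Keywords:** inventory management • guaranteed service model • treewidth • extended formulations • computational complexity

## 1. Introduction

Deciding where to hold safety stock is a basic problem in supply chain design, and the Guaranteed Service Model (GSM; Graves and Willems 2000) is a standard way of posing it. Each stage quotes a service time to its customers and holds stock to cover the remainder of its replenishment time. In the classical version of the model, the cost of this stock is proportional to the square root of the time covered.

Three lines of work describe how hard the model is to solve. The first exploits concavity. Simpson (1958) shows that all-or-nothing policies are optimal on serial lines. On trees, Lesnaia (2004) uses extreme point properties to replace the $O(nM^2)$ running time of Graves and Willems (2000) by $O(n^3)$. Concavity thus removes the maximum replenishment time $M$ from the bound altogether.

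The second establishes hardness. Lesnaia et al. (2005) prove that the problem is NP-hard on general acyclic networks. This does not determine its complexity on networks that are close to trees.

The third exploits that closeness. Blaettchen et al. (2026) give an exact linear program (LP) of size $O(nM^{2\omega+2})$ for networks of treewidth $\omega$. The exponent arises because the LP records the joint values of two service times at each of $\omega+1$ stages. The formulation makes no use of the shape of the costs.

It is natural to try to combine the first and third lines. With square-root costs, the objective has only $n$ parameters, every stage's cost is increasing and concave, and neighboring stages interact only through an inequality. One might hope to remove $M$, as on trees, or at least to pay one power of $M$ per stage instead of two. *How much of the exponent $2\omega+2$ does the classical model need?* We show that, for every $\omega\ge2$, it needs all of it. Our contributions are as follows.

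- We prove a worst-case lower bound of $nM^{2\omega+2-\varepsilon}$, for $n\ge M^\varepsilon$, on the size of any exact LP in which the holding costs enter only through the objective (Section 3). A version of the bound holds when the holding costs are confined to an arbitrarily small relative range around known values.
- We show that a network of treewidth $\omega$ with square-root costs and only $M^\varepsilon$ stages can encode a general pairwise optimization problem with $M^{2\omega+2-\varepsilon}$ candidate solutions (Section 4). This is the main step. It requires storing two independent numbers at one stage and then cancelling that stage's nonlinear cost with few additional stages.
- We derive conditional lower bounds for all algorithms (Section 5). The exponent of $M$ is at least $2\omega$ under the Strong Exponential Time Hypothesis, and exactly $2\omega+2$ for $\omega\ge3$ under the Max-3-SAT hypothesis.

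Section 2 fixes the model. Complete proofs are in the appendices.

## 2. The Guaranteed Service Model

### 2.1. Service Times and Square-Root Costs

A *network* is a directed acyclic graph $G=(V,E)$ with $n$ stages, a nonnegative integer processing time $T_j$ at each stage, and a nonnegative integer deadline $d_j$ at each demand stage, that is, each stage without successors. Let $M_j$ be the largest total processing time on a directed path ending at $j$, and let $M=\max_jM_j$. Set $\Gamma_j=\min\{d_j,M_j\}$ at demand stages and $\Gamma_j=M_j$ elsewhere.

Following formulation (2) of Blaettchen et al. (2026), a *policy* $\mathbf s$ consists of integer inbound and outbound service times satisfying
$$0\le SI_j\le M_j,\qquad 0\le S_j\le\Gamma_j,\qquad \tau_j:=SI_j+T_j-S_j\ge0\qquad(j\in V),$$
and $S_i\le SI_j$ for $(i,j)\in E$. In particular, $\tau_j\le2M$. For $h\in\mathbb R^n_+$, define
$$C_h(\mathbf s)=\sum_{j\in V}h_j\sqrt{\tau_j},\qquad \mathrm{OPT}(h)=\min_{\mathbf s}C_h(\mathbf s).$$
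We call $h_j$ the holding cost. It includes the safety factor and the standard deviation of demand, which are fixed positive multipliers.

A *tree decomposition* of $G$ is a tree of subsets of $V$, called bags, such that every arc has both ends in some bag and the bags containing any given stage form a nonempty subtree. The *treewidth* is the least $\omega$ for which all bags can have at most $\omega+1$ elements.

### 2.2. Exact Linear Programs

**Definition 1.** An LP of *size* $r$ for a network consists of a polyhedron $\mathcal Q$, described by $r$ inequalities and any number of equations, and an affine map $\pi:\mathcal Q\to\mathbb R^n$. It is *exact on* $\mathcal H\subseteq\mathbb R^n_+$ if
$$\min_{y\in\mathcal Q}\ h\cdot\pi(y)=\mathrm{OPT}(h)\qquad\text{for all }h\in\mathcal H.$$

The LP may depend in any way on the network and on $\mathcal H$. It may have irrational coefficients, and it need not be efficiently constructible. Some variation in $h$ is necessary, because a single cost vector always admits a trivial LP that stores the answer. To describe small variations, we write
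$$\mathrm{Box}(\bar h,\delta)=\{h:(1-\delta)\bar h_j\le h_j\le(1+\delta)\bar h_j\text{ for all }j\}.$$

Theorem 2 of Blaettchen et al. (2026) gives an LP of size $O(nM^{2\omega+2})$ that is exact on $\mathbb R^n_+$.

## 3. Bounding the Size of Every Exact Linear Program

Our main result shows that this upper bound is tight up to a factor $M^\varepsilon$. We state it, and then describe the steps of its proof, which is completed in Appendix C.

**Theorem 1.** *Fix an integer $\omega\ge2$ and $\varepsilon,\delta\in(0,1)$. For all sufficiently large $M$, the following networks exist, each with treewidth at most $\omega$ and maximum replenishment time at most $M$.*

*(i) A network with at most $M^\varepsilon$ stages, together with a positive vector $\bar h$, for which every LP that is exact on $\mathrm{Box}(\bar h,\delta)$ has size at least $M^{2\omega+2-\varepsilon}$.*

*(ii) For every integer $n\ge M^\varepsilon$, a connected network with $n$ stages for which every LP that is exact on $\mathbb R^n_+$ has size at least $nM^{2\omega+2-\varepsilon}$.*

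**Remark 1.** Because the networks in (i) have so few stages, powers of $M$ cannot be traded for powers of $n$. There is no general size bound $O(n^aM^b)$ with $b<2\omega+2$, however large the constant $a$ is. Once polynomial factors in $n$ are allowed, the optimal exponent of $M$ is therefore $0$ on trees, by the extreme point restriction of Lesnaia (2004) (see Blaettchen et al. 2026, Section 5.2.1), and then $6,8,10,\dots$ at treewidth $2,3,4,\dots$.

**Remark 2.** Part (i) remains true if standard deviations of demand add up across successors and, throughout the box, each stage's unit holding cost exceeds the sum of those of its suppliers. Appendix C verifies this.

The first step passes from LPs to matrices, as in Yannakakis (1991). The *nonnegative rank* of a nonnegative matrix is the least number of nonnegative rank-one matrices that sum to it. We apply this notion to the *regret* $C_h(\mathbf s)-\mathrm{OPT}(h)$.

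**Lemma 1.** *Let $\mathcal H\subseteq\mathbb R^n_+$ be a product of compact intervals. If an LP of size $r$ is exact on $\mathcal H$, then the regret matrix, with rows $h\in\mathcal H$ and columns $\mathbf s$, has nonnegative rank at most $r+2n+1$.*

The second step identifies matrices of large nonnegative rank. Write $[B]=\{0,\dots,B-1\}$.

**Proposition 1.** *Fix $N\ge3$ and $C_0\ge0$. For all large $B$, there is a finite family of functions on $[B]^N$ of the form*
$$F(x)=\sum_{u<v}\varphi_{uv}(x_u,x_v),\qquad \varphi_{uv}:[B]^2\to\{0,1\},$$
*each satisfying $\min F=F(0)=1$, with the following property. For every $\eta:[B]^N\to[0,C_0/B]$, the matrix $\big(F(x)-1+\eta(x)\big)_{F,x}$ has nonnegative rank $\Omega\big(B^N/(\log B)^N\big)$.*

The ideas behind Proposition 1 are not new. The functions come from the parity contradictions of Tseitin (1968), and the analysis adapts the rectangle decompositions of Göös et al. (2016) and Kothari et al. (2017). We give a direct proof because we need both the exact exponent and the tolerance $\eta$.

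The third step finds these matrices inside the regret matrix of the GSM, with $B^N$ close to $M^{2\omega+2}$. This is the subject of the next section.

## 4. Encoding Discrete Problems in a Network with Bounded Treewidth

Section 4.1 shows how square-root costs can restrict a duration to a prescribed set. Section 4.2 turns this observation into a general tool. Section 4.3 treats the stages at which the tool does not apply, and Section 4.4 assembles the network.

### 4.1. From Parallel Stages to Menus: An Illustrative Example

Place two stages in parallel, with processing times $4$ and $1$ and holding costs $\sqrt3$ and $4-2\sqrt3$. If $z\ge0$ periods elapse between their common inbound time and the time their outputs are needed, their least total cost is
$$\Phi(z)=\sqrt3\,\sqrt{(4-z)^+}+(4-2\sqrt3)\sqrt{(1-z)^+}.$$
Suppose that each period they use costs one unit elsewhere in the network. The total $\Phi(z)+z$ equals $4$ at $z=0,1,4$. It is about $4.45$ at $z=2$, about $4.73$ at $z=3$, and at least $5$ for $z\ge5$.

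After all costs are scaled up, the two stages therefore offer the *menu* of durations $\{0,1,4\}$. Changes to the two holding costs that are small in relative terms then set arbitrary price differences between the three options.

### 4.2. Introducing Timetables and Hubs

**Definition 2.** A *timetable* is a directed acyclic multigraph without isolated vertices. Its vertices are *junctions* and its arcs are *steps*. Each step $a$ has a finite nonempty menu $D_a\subset\mathbb Z_+$. Junctions without incoming steps are *roots*. Junctions without outgoing steps are *terminals*, and each terminal $u$ has a due date $d_u$.

A *schedule* assigns an integer position $P_u$ to each junction so that roots have position $0$, terminals have position $d_u$, and each step $a=(u,v)$ has duration $z_a=P_v-P_u\in D_a$.

A timetable defines a network. Each junction becomes a stage with processing time zero, and due dates become deadlines. Each step $a=(u,v)$ becomes $|D_a|$ parallel stages, one with processing time $t$ for each $t\in D_a$, all supplied by $u$ and supplying $v$.

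We also allow further stages, called *hubs*. Each hub is supplied by one or more nonterminal junctions and supplies one or more nonroot junctions. We require the resulting network to be acyclic.

Given *prices* $\psi_a:D_a\to\mathbb R$ and holding costs at the hubs, the value of a schedule is
$$\mathrm{val}(P)=\sum_a\psi_a(z_a)+\sum_{\text{hubs }j}h_j\sqrt{\Big(T_j+\max_{u\to j}P_u-\min_{j\to u}P_u\Big)^+}.\tag{1}$$

**Proposition 2.** *Consider a timetable with hubs that has at least one schedule. Every schedule $P$ determines a policy $\mathbf s(P)$, independent of all costs, such that the following holds. Fix $\delta\in(0,1)$, $L\ge1$, and hub holding costs in $(0,L]$. There is a positive vector $\bar h$ such that, for all prices in $[-L,L]$, some $h\in\mathrm{Box}(\bar h,\delta)$ and $\kappa\in\mathbb R$ satisfy*
$$C_h(\mathbf s(P))=\kappa+\mathrm{val}(P)\ \text{ for all }P,\qquad \mathrm{OPT}(h)=\kappa+\min_P\mathrm{val}(P).$$

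### 4.3. Cancelling a Square Root with Small Tables

A junction carries one number, since its two service times coincide. A hub carries two, and this is what doubles the exponent. The difficulty is the hub's own cost in (1). That cost must be large enough to make the adjacent junctions agree, and its curvature then overwhelms the problem we wish to encode. A step with a full menu could cancel it, but would need about $M$ stages.

Instead, we approximate the square root by a sum of tables, each of which reads only a few digits of the argument. This idea is borrowed from multipartite table methods in computer arithmetic (de Dinechin and Tisserand 2005).

Fix an integer $e\ge2$ and put
$$m=\frac{e(e+1)}2-1,\qquad R=B^m,\qquad g(v)=\sqrt{R(3R-v)}.$$
Every integer $v\in[0,2R)$ has a unique expansion $v=\sum_{s=1}^mv_sB^{m-s}$ with $v_1\in[2B]$ and $v_2,\dots,v_m\in[B]$.

**Lemma 2.** *There is a constant $C_e$ with the following property. For every $B\ge2$, there are functions $g_J$, indexed by the $e$-element sets $J\subseteq\{1,\dots,m\}$, such that $\tilde g(v)=\sum_Jg_J\big((v_s)_{s\in J}\big)$ satisfies $|g(v)-\tilde g(v)|\le C_e/B$ for all integers $v\in[0,2R)$.*

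Each table has at most $2R^{e/m}$ entries, and $e/m\to0$ as $e$ grows.

### 4.4. A Network That Stores Two Numbers per Hub

Fix $\omega\ge2$ and a number of hubs $1\le p\le\omega+1$. From now on, constants in $O(\cdot)$ may depend on $\omega$ and $e$.

We consider arrays $x=(x_{is})\in[B]^{2p\times m}$. Row $i$ is a *block* and represents the number $\langle x_i\rangle=\sum_sx_{is}B^{m-s}\in[R]$. Blocks $2j-1$ and $2j$ belong to hub $j$.

A nonempty set $A$ of index pairs $(i,s)$ is *admissible* if $|A|\le e$ and its blocks belong to at most $\omega$ hubs. Let $\mathcal A$ be the family of admissible sets. An *admissible objective* is a function
$$F(x)=\sum_{A\in\mathcal A}\varphi_A(x_A),\qquad\varphi_A:[B]^A\to[0,1].$$

**Theorem 2.** *For every $B\ge2$, there are a connected network, policies $\mathbf s(x)$ for $x\in[B]^{2p\times m}$, and a function $\eta$ with $\eta(0)=0$ and $0\le\eta(x)\le O(1/B)$, with the following properties.*

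*(a) The network has $O(B^e)$ stages, maximum replenishment time $O(B^{m+e})$, and treewidth at most $\omega$.*

*(b) For every $\delta\in(0,1)$, there is a positive vector $\bar h$ such that, for every admissible objective $F$, some $h\in\mathrm{Box}(\bar h,\delta)$ and $\kappa\in\mathbb R$ satisfy*
$$C_h(\mathbf s(x))=\kappa+F(x)+\eta(x)\ \text{ for all }x,\qquad\mathrm{OPT}(h)=\min_xC_h(\mathbf s(x)).$$

*(c) Suppose $\delta=1/2$ and the tables of $F$ have rational entries of at most $b$ bits. Then the network can be constructed, and $h$ and $\kappa$ computed to within $2^{-b}$, in time $O((B^eb)^{c_0})$, where $c_0$ is an absolute constant.*

We describe the network here and verify its properties in Appendix B. Let $U=B^e$, and set $o_i=R$ for odd $i$ and $o_i=2R$ for even $i$. A *free step of type $s$* has menu $\{UvB^{m-s}:v\in[B]\}$.

**Ports and hubs.** A *port* for block $i$ is a junction with its own *exit chain*. This is a path of free steps of types $1,\dots,m$ leading to a terminal with due date $U(o_i+R-1)$. In any schedule, the position of the port is therefore $U(o_i+y)$ for some $y\in[R]$, which we call its *reading*. Hub $j$ has processing time $3UR$. It is supplied by all ports for block $2j-1$ and supplies all ports for block $2j$.

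**Test modules.** For each $A\in\mathcal A$, fix an injection $c_A:[B]^A\to[U]$. A new root leads to a junction, the *center*, through a step with menu $\{c_A(\xi):\xi\in[B]^A\}$. For each $(i,s)\in A$, a path leaves the center and ends at a new port for block $i$. Its first step has menu
$$\{U(o_i+\xi_{is}B^{m-s})-c_A(\xi):\xi\in[B]^A\}.\tag{2}$$
Its remaining steps are free steps of all types other than $s$.

**Correction modules.** For each hub $j$, a new root leads through a step with menu $\{UR\}$ and free steps of types $1,\dots,m$ to a new port for block $2j-1$. This port is joined to a new port for block $2j$ by parallel paths, one for each $e$-element set $J\subseteq\{1,\dots,m\}$. The first step of path $J$ has menu $\{U\sum_{s\in J}v_sB^{m-s}\}$. It is followed by one step with menu $\{Uv_sB^{m-s}\}$ for each $s\notin J$. In these menus, $v_1$ ranges over $[2B]$ and the other digits over $[B]$. The two ports are the *reference ports* of their blocks.

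The test modules evaluate $F$, the hubs make all ports of a block agree, and the correction modules cancel the cost of the hubs.

## 5. Implications of the Construction

### 5.1. Beyond Linear Programming

Definition 1 does not cover methods that inspect the exact holding costs before deciding what to compute, such as branch and bound. Theorem 2 lets us treat those too, under standard hypotheses.

The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi 2001) states that there is no $\zeta>0$ such that, for every $q$, satisfiability of $q$-CNF formulas on $k$ variables can be decided in time $O(2^{(1-\zeta)k})$. The Max-3-SAT hypothesis (see Esmer et al. 2024) states that there is no $\zeta>0$ such that Max-3-SAT can be solved in that time.

**Theorem 3.** *Fix $\omega\ge2$, $\varepsilon\in(0,1)$, and $c\ge1$. Consider algorithms that receive a network of treewidth at most $\omega$ with nonnegative integer holding costs, encoded in binary with $\ell$ bits, and output $\mathrm{OPT}(h)$ to within an additive error of $1$.*

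*(i) Under SETH, no such algorithm runs in time $O(M^{2\omega-\varepsilon}\ell^c)$.*

*(ii) If $\omega\ge3$, then under the Max-3-SAT hypothesis no such algorithm runs in time $O(M^{2\omega+2-\varepsilon}\ell^c)$.*

The same bounds apply to finding an optimal policy, since its cost can be approximated in polynomial time. Standard dynamic programming over the tree decomposition of Blaettchen et al. (2026, Proposition 3) performs the task in Theorem 3 in time $M^{2\omega+2}\ell^{O(1)}$. Part (ii) is therefore tight.

### 5.2. Relation to Previous Results

Table 1 places our results beside the known upper bounds. We are not aware of an earlier lower bound on the size of LPs for the GSM, or on the exponent of $M$ at fixed treewidth.

**Table 1.** The exponent of $M$ for square-root costs, allowing polynomial factors in $n$ or $\ell$.

| Setting | Upper bound | Lower bound | Assumption for lower bound |
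|---|---|---|---|
| LP size, trees | $0$ | – | – |
| LP size, $\omega\ge2$ | $2\omega+2$ | $2\omega+2$ (Theorem 1) | None |
| Time, $\omega\ge2$ | $2\omega+2$ | $2\omega$ (Theorem 3) | SETH |
| Time, $\omega\ge3$ | $2\omega+2$ | $2\omega+2$ (Theorem 3) | Max-3-SAT hypothesis |

The closest work on LP size is that of Faenza et al. (2022), who show that some 0/1 sets nearly attain the general treewidth bound, and Aboulker et al. (2019), who prove treewidth-dependent lower bounds for correlation polytopes. Kothari et al. (2017) obtain lower bounds for constraint satisfaction problems that are tight up to a constant factor in the exponent. These results can choose the feasible set or the interactions between variables. In our setting, the form of every constraint and every cost function is prescribed, and the exponent is twice the bag size.

Theorem 3 belongs to the line of tight treewidth lower bounds begun by Lokshtanov et al. (2018); see Greilhuber et al. (2026) for recent results on valued constraints. Attaching small gadgets to a few central vertices is a standard device there, studied systematically by Esmer et al. (2024). The parts specific to the GSM are Proposition 2 and the way Theorem 2 makes one square-root stage hold two independent numbers.

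### 5.3. Managerial Considerations

Blaettchen et al. (2026) recommend starting with their smallest relaxation and moving to larger ones only when necessary. Our results support this adaptive strategy. In the worst case, no substantially smaller exact LP can be prepared in advance, even with accurate estimates of the holding costs.

Our networks are artificial, however, and their holding costs span many orders of magnitude. The results are consistent with the success of small relaxations on industrial data, and they do not rule out fast methods with a small relative error.

## 6. Conclusion

On trees, square-root costs remove the dependence on the maximum replenishment time. At every larger fixed treewidth, they leave the worst-case exponent of an exact LP unchanged at $2\omega+2$.

Three questions remain. First, can the gap between $2\omega$ and $2\omega+2$ under SETH be closed? Second, does Theorem 1 hold with a number of stages polylogarithmic in $M$? Third, what is the smallest exact LP for square-root costs on trees, as a function of $n$?

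## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 1

Write the inequalities of $\mathcal Q$ as $Ay\le b$. Fix a policy $\mathbf s$, and let $w=(\sqrt{\tau_j})_j$. Since $\mathcal H$ is compact and convex, the minimax theorem gives
$$\min_{y\in\mathcal Q}\max_{h\in\mathcal H}h\cdot(\pi(y)-w)=\max_{h\in\mathcal H}\big(\mathrm{OPT}(h)-C_h(\mathbf s)\big)\le0.$$
The left side is an LP with finite value, so it has a minimizer $y_{\mathbf s}$. Now split the regret:
$$C_h(\mathbf s)-\mathrm{OPT}(h)=\big[h\cdot\pi(y_{\mathbf s})-\mathrm{OPT}(h)\big]+h\cdot(w-\pi(y_{\mathbf s})).$$
By LP duality, the bracket equals $\lambda_h\cdot(b-Ay_{\mathbf s})$ for some $\lambda_h\in\mathbb R^r_+$ that depends only on $h$. This gives $r$ nonnegative rank-one terms.

The last term is a linear function of $h$ that is nonnegative on $\mathcal H=\prod_j[l_j,u_j]$. Expanding it around a minimizing corner expresses it as a nonnegative combination of $1$, $h_j-l_j$, and $u_j-h_j$, with coefficients that depend only on $\mathbf s$. This gives $2n+1$ further terms. ∎

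### A.2. Proof of Proposition 1

**The family.** For each $u\in\{1,\dots,N\}$, let $Y_u$ be the set of 0/1 vectors of even weight indexed by the other $N-1$ elements. Choose tables $H_u:[B]\to Y_u$ with $H_u(0)=0$ and all other entries independent and uniform. For $u<v$, put
$$\chi_{uv}(x)=(-1)^{H_u(x_u)_v+H_v(x_v)_u+\mathbf 1[(u,v)=(1,2)]},\qquad F_H(x)=\sum_{u<v}\frac{1-\chi_{uv}(x)}2.$$
The product of all $\chi_{uv}(x)$ is $-1$, so $F_H\ge1$. Also $F_H(0)=1$. The family consists of all the $F_H$.

It suffices to bound the nonnegative rank of $Z(H,x)=F_H(x)-1+\eta(x)$ on the columns $X=\{1,\dots,B-1\}^N$.

**Step 1: A signed weight that is negative on $Z$.** For an edge set $I$ of the complete graph on $\{1,\dots,N\}$, let $\chi_I=\prod_{uv\in I}\chi_{uv}$. Let $\mathcal I$ consist of the edge sets that leave at least one vertex isolated. Put
$$\rho_0=\sum_{I\in\mathcal I}\chi_I,\qquad\rho=\rho_0+N^{-2}.$$
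If the degree of $u$ in $I$ is neither $0$ nor $N-1$, then each entry $H_u(t)$ with $t\ne0$ contributes a uniform sign to $\chi_I$. Hence, for $x\in X$, we have $\mathbb E_H\chi_I(x)=0$ unless $I$ is empty or complete.

For $I\in\mathcal I$, neither $I$ nor $I\triangle\{uv\}$ is complete, because some vertex has degree at most $1<N-1$. Moreover, $\{uv\}\in\mathcal I$. Thus $\mathbb E_H\rho_0=\mathbb E_H[\rho_0\chi_{uv}]=1$, and so $\mathbb E_H[\rho_0(F_H-1)]=-1$. Since $F_H\le N^2/2$ and $\eta=O(1/B)$, for large $B$ we obtain
$$\mathbb E_H\sum_{x\in X}\rho(H,x)Z(H,x)\le-|X|/4.\tag{3}$$

**Step 2: The weight is almost always nonnegative on spread distributions.** Call a distribution $\mu$ on $X$ *$K$-spread* if it is not a point mass and every coordinate is either constant or takes each value with probability at most $1/K$. We claim that, for a suitable $K=O(\log B)$ with $K\ge1$, every such $\mu$ satisfies
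$$\Pr_H\big[\mathbb E_{x\sim\mu}\rho(H,x)<0\big]\le B^{-N}.\tag{4}$$

Let $V_0$ be the set of constant coordinates, which is a proper subset. The terms of $\rho_0$ whose edges lie within $V_0$ sum to $\prod_{uv\subseteq V_0}(1+\chi_{uv})\ge0$.

Every other $I\in\mathcal I$ has a vertex $u\notin V_0$ of degree between $1$ and $N-2$. Condition on all tables except $H_u$. Then $\mathbb E_\mu\chi_I=\sum_t\epsilon_tw_t$, where the $\epsilon_t$ are independent uniform signs and $|w_t|\le\mu(x_u=t)$. In particular, $\sum_tw_t^2\le1/K$. With $\theta=N^{-2}/|\mathcal I|$, Hoeffding's inequality gives
$$\Pr_H[\mathbb E_\mu\chi_I<-\theta]\le\exp(-\theta^2K/2).$$
A union bound over $I$ proves (4).

**Step 3: A single rank-one term contributes little.** Let $C$ be a constant that bounds $Z$ and $|\rho|$. Consider a nonzero term $a(H)q(x)$ of a nonnegative factorization of $Z$, scaled so that $\max q=1$. Then $a\le C$.

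View $q$ as a measure on $X$. While its remaining mass exceeds $K^N$, extract a piece as follows. Start with the whole remaining support. Whenever a nonconstant coordinate has a value carrying more than a $1/K$ share of the current mass, restrict to that value. There are at most $N$ restrictions, so the final set has mass greater than $1$ and is not a single point. The normalized measure on this set is therefore $K$-spread. Remove the set and repeat.

The pieces do not depend on $H$, and their total mass is at most $B^N$. By (4), they contribute at least $-C^2$ to $\mathbb E_H\sum_x\rho\,a\,q$. The remainder contributes at least $-C^2K^N$. Comparing with (3), the factorization has at least $|X|/(8C^2K^N)$ terms. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Proposition 2

We first treat one step. For a menu $D$ and weights $h\in\mathbb R^D$, write
$$\Phi_h(z)=\sum_{t\in D}h_t\sqrt{(t-z)^+}.$$

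**Lemma 3.** *Let $M\ge1$, $D=\{t_0<\dots<t_k\}\subseteq\{0,\dots,M\}$, and $\gamma=(2M)^{-3/2}/8$.*

*(a) There is $h^0\in[\gamma,3M]^D$ such that $\Phi_{h^0}(z)=t_k-z$ on $D$, and $\Phi_{h^0}(z)\ge t_k-z+\gamma$ at all other integers in $[-M,M]$.*

*(b) For every $\psi:D\to[-L,L]$, there is $h'\in\mathbb R^D$ with $|h'_t|\le2L(1+\sqrt M)^k$ and $\Phi_{h'}(z)=\psi(z)-\psi(t_k)$ on $D$.*

*Proof.* Write $h_r$ for the weight of $t_r$. Prescribing $\Phi_h$ at $t_{k-1},\dots,t_0$ determines $h_k,\dots,h_1$ through a triangular system. Its diagonal entries are at least $1$, and all its entries are at most $\sqrt M$. Back substitution, with $h'_0=0$, proves (b).

For (a), solve the system with values $t_k-z$, and set $h_0=3M$. If $k\ge1$, then $h_k=\sqrt{t_k-t_{k-1}}\ge1$. We proceed downward from $r=k-1$ to $r=0$, assuming that $h_{r+1},\dots,h_k$ are positive. The function
$$\Delta_r(z)=\sum_{l>r}h_l\sqrt{t_l-z}-(t_k-z),\qquad -M\le z\le t_{r+1},$$
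vanishes at $t_r$ and $t_{r+1}$. The term $l=k$ alone ensures $\Delta_r''\le-2\gamma$. Hence
$$\Delta_r(z)-\gamma(z-t_r)(t_{r+1}-z)$$
is concave, so it is nonnegative between $t_r$ and $t_{r+1}$ and nonpositive to the left of $t_r$.

The first fact gives the required margin $\gamma$ at the integers strictly between $t_r$ and $t_{r+1}$. For $r\ge1$, the second gives
$$h_r=\frac{-\Delta_r(t_{r-1})}{\sqrt{t_r-t_{r-1}}}\ge\gamma,$$
which continues the induction. Also, $h_r\le\Phi_h(t_{r-1})\le M$ for $r\ge1$.

For integers $z\in[-M,t_0)$, we have $\Phi_h(z)\ge3M\ge t_k-z+\gamma$. For integers $z>t_k$, we have $\Phi_h(z)=0\ge t_k-z+1$. ∎

We now prove the proposition. Let the network have $n$ stages, and let $M\ge1$ bound its maximum replenishment time.

**Step 1: The policies.** Given a schedule $P$, define $\mathbf s(P)$ as follows.

- At a junction $u$, set $SI_u=S_u=P_u$.
- At the stage with time $t$ in step $(u,v)$, set $SI=P_u$ and $S=\min\{P_u+t,P_v\}$.
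- At a hub $j$, set $SI_j=\max_{u\to j}P_u$ and $S_j=\min\{SI_j+T_j,\ \min_{j\to u}P_u\}$.

The selected menu items along any path from a root to $u$ have total time $P_u$, so $P_u\le M_u$. It follows that $SI_j\le M_j-T_j$ and $S_j\le M_j$ at every stage. The remaining constraints are immediate.

**Step 2: The holding costs.** Let $\nu_a\ge1$ count the root-to-terminal paths of the timetable that use step $a$, and let $\nu_u\ge1$ count those that end at terminal $u$. Apply Lemma 3 to each step, and put
$$\Theta=3nL(1+\sqrt M)^n\sqrt{2M}.$$
Choose an integer $\lambda\ge3\Theta/(\gamma\delta)$. On the stages of step $a$, set
$$\bar h_a=\lambda\nu_ah^0_a,\qquad h_a=\bar h_a+h'_a.$$
Each entry of $h'_a$ has absolute value at most $\Theta\le\delta\lambda\gamma$, so these costs lie in the box. At hubs, $h$ and $\bar h$ equal the given costs. At junctions, both equal $1+2\sqrt{2M}\sum_j\bar h_j$, where the sum runs over all stages that are not junctions.

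A policy with $\tau_u\ge1$ at some junction then costs more than every $\mathbf s(P)$, and so is not optimal.

**Step 3: Optimal policies come from schedules.** Consider a policy with $\tau_u=0$ at all junctions, and put $P_u=S_u=SI_u\in[0,M]$. Roots have $P_u=0$ because $M_u=0$, and terminals have $P_u\le d_u$. Let $z_a$ be the resulting durations. The cost of the policy is at least
$$\sum_a\Phi_{h_a}(z_a)+\mathrm{hub}(P),\tag{5}$$
where $\mathrm{hub}(P)$ is the second sum in (1). Equality holds for the policies of Step 1.

Telescoping along paths gives $\sum_a\nu_az_a=\sum_u\nu_uP_u$, where $u$ ranges over terminals. Let $t_a^*=\max D_a$, and define
$$\kappa=\lambda\Big(\sum_a\nu_at_a^*-\sum_u\nu_ud_u\Big)-\sum_a\psi_a(t_a^*).$$
Then (5) equals
$$\kappa+\lambda\Big[\sum_a\nu_a\big(\Phi_{h^0_a}(z_a)-t_a^*+z_a\big)+\sum_u\nu_u(d_u-P_u)\Big]+\Big[\sum_a\big(\Phi_{h'_a}(z_a)+\psi_a(t_a^*)\big)+\mathrm{hub}(P)\Big].$$
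The first bracket is zero if $P$ is a schedule and at least $\gamma$ otherwise. The second has absolute value at most $\Theta$, and it equals $\mathrm{val}(P)$ if $P$ is a schedule. Since $\lambda\gamma>2\Theta$, both claims follow. ∎

### B.2. Proof of Lemma 2

Put $\alpha_s=v_sB^{-s}$ and $w=\alpha_2+\dots+\alpha_m$. Then
$$g(v)=R\sqrt{3-\alpha_1-w},\qquad 0\le w<1/B,\qquad\alpha_1+w<2.$$
The first $m+1$ derivatives of $\sqrt{3-t}$ are bounded on $[0,2]$. Its Taylor polynomial of degree $m$ at $\alpha_1$ therefore approximates $g(v)/R$ with error $O(B^{-m-1})$.

Expand the powers of $w$ into $O(1)$ monomials in $\alpha_2,\dots,\alpha_m$. Their coefficients are bounded functions of $v_1$. Since $\alpha_s<B^{1-s}$ for $s\ge2$, a monomial containing at least $e$ distinct variables is at most
$$B^{-(1+2+\dots+e)}=B^{-m-1}.$$
Discard these monomials. Each remaining term depends on $v_1$ and at most $e-1$ other digits, so it can be assigned to an $e$-element set $J$ (note that $e\le m$). After multiplication by $R=B^m$, the total error is $O(1/B)$. ∎

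### B.3. Proof of Theorem 2

**Step 1: The network.** From a port of an even block, one can reach only its exit chain. Thus no directed cycle passes through a hub, and the network is acyclic. It is connected because every pair of index pairs is admissible.

There are $O(1)$ junctions and steps. Each menu has at most $2B^e$ elements, all in $[0,3UR]$. Hence there are $O(B^e)$ stages, every directed path has $O(1)$ stages, and the maximum replenishment time is $O(UR)=O(B^{m+e})$.

To bound the treewidth, ignore directions. *Eliminating* a vertex with at most two neighbors means deleting it and joining its neighbors. Because $\omega\ge2$, a decomposition of width at most $\omega$ after an elimination extends to one before it, by adding a bag of size at most three.

First eliminate all menu stages, so that each step becomes an edge. Next eliminate the exit chains and the paths leading from the roots, starting at their free ends. Then eliminate the inner junctions of the remaining paths in each module, and finally all ports. Only hubs and centers remain, and each center is adjacent to at most $\omega$ hubs and to nothing else. Take one bag containing the $p\le\omega+1$ hubs, and attach to it one bag for each center and its neighbors. This proves (a).

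**Step 2: The schedules.** If a port has reading $y$, the steps of its exit chain select the digits of $R-1-y$. Consequently, any function of a single digit of a reading can be imposed as a price. So can any linear function of the readings.

In a test module, suppose the root step selects $c_A(\xi)$ and step (2) selects the item for $\xi'$. The position of the port is then congruent to $c_A(\xi)-c_A(\xi')$ modulo $U$. That position is a multiple of $U$, so $\xi'=\xi$. Digit $s$ of the port's reading is therefore $\xi_{is}$, while its other digits are unrestricted.

Let $y_i^*$ be the reading of the reference port for block $i$. The two reference ports of hub $j$ are $Uv_j^*$ apart, where
$$v_j^*=R+y_{2j}^*-y_{2j-1}^*\in[1,2R-1].$$
By uniqueness of digit expansions, each parallel path selects the digits of $v_j^*$. Every pair of reference readings is possible.

Call a schedule *consistent* if all ports of each block have the same reading. By the above, for each $x$ there is exactly one consistent schedule $P(x)$ with readings $\langle x_i\rangle$, and in it test module $A$ selects $c_A(x_A)$. Set $\mathbf s(x)=\mathbf s(P(x))$. This policy does not depend on $F$.

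**Step 3: The prices.** Let $\Pi$ be the total number of ports, and put
$$\Lambda=|\mathcal A|,\qquad W=4\Lambda\Pi,\qquad\beta=2pWC_e/B.$$
Give each hub the holding cost $W\sqrt{R/U}$. Impose the sum of the following prices.

1. The root step of test module $A$ charges $\varphi_A(\xi)$ for the item $c_A(\xi)$.
2. In each correction module, the first step of path $J$ charges $-Wg_J$.
3. Each port for block $i$, with reading $y$, contributes $\Lambda(y_i^*-y)$ if $i$ is odd and $\Lambda(y-y_i^*)$ if $i$ is even.
4. Each nonzero digit of a reference reading is charged $\beta$.

All prices and hub costs are bounded by some $L=O(R)$ that is independent of $F$.

**Step 4: The value of a schedule.** Fix a schedule, and let $x$ be the array of digits of its reference readings. For hub $j$, let $y^+$ be the largest reading in block $2j-1$, and let $y^-$ be the smallest reading in block $2j$. Put $\hat v_j=R+y^--y^+$, so that $1\le\hat v_j\le v_j^*$. The hub's term in (1) is
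$$W\sqrt{R/U}\,\sqrt{3UR+U(R+y^+)-U(2R+y^-)}=Wg(\hat v_j).$$
On $[0,2R]$, we have $g'\le-1/(2\sqrt3)<-1/4$. Therefore
$$Wg(\hat v_j)-Wg(v_j^*)\ge\Lambda\Pi\big[(y^+-y^*_{2j-1})+(y^*_{2j}-y^-)\big].$$
Add to the left side the prices of type 3 for these two blocks. Each block has at most $\Pi$ ports, so the result is at least
$$\Lambda\sum_{\text{ports of }2j-1}(y^+-y)\ +\ \Lambda\sum_{\text{ports of }2j}(y-y^-).$$
The result is exactly zero if the readings agree within each of the two blocks, and it is at least $\Lambda$ otherwise.

Define
$$\eta_0(x)=W\sum_{j=1}^p\big(g(v_j^*)-\tilde g(v_j^*)\big)+\beta\,\big|\{(i,s):x_{is}\ne0\}\big|.$$
We have shown that $\mathrm{val}(P(x))=F(x)+\eta_0(x)$. Since prices of type 1 are nonnegative, any inconsistent schedule with the same reference readings has value at least $\Lambda+\eta_0(x)$. As $F\le\Lambda$, the minimum is attained by a consistent schedule.

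Put $\eta(x)=\eta_0(x)-\eta_0(0)$. By Lemma 2, the first term of $\eta_0$ has absolute value at most $\beta/2$. Hence $\eta(0)=0$ and $0\le\eta\le(2pm+1)\beta=O(1/B)$. Proposition 2 now gives (b), with $\eta_0(0)$ absorbed into $\kappa$.

**Step 5: Computation.** The menus are explicit, and the prices require only the Taylor coefficients in Lemma 2. In Proposition 2, $\lambda$ can be chosen with a number of bits polynomial in $n$, $\log M$, and $\log L$. The remaining work consists of arithmetic, square roots, and the triangular systems of Lemma 3.

Those systems have at most $n$ unknowns, diagonal entries at least $1$, and entries at most $\sqrt M$. All magnitudes and error amplification factors are therefore at most $2^{\mathrm{poly}(n,\log M,\log L)}$, so polynomially many extra bits of working precision suffice. Since $n=O(B^e)$ and $\log M,\log L=O(\log B)$, part (c) follows. ∎

## Appendix C. Proofs of the Lower Bounds

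### C.1. Proof of Theorem 1

Choose $e$ so large that $\alpha=e/(m+e)$ satisfies $(2\omega+3)\alpha<\varepsilon$. Apply Theorem 2 with $p=\omega+1$ and with $B$ a sufficiently small constant multiple of $M^{1/(m+e)}$, rounded down. The network has maximum replenishment time at most $M$ and $n_0=O(M^\alpha)$ stages.

Let $N=(2\omega+2)m$. Because $e\ge2$ and $\omega\ge2$, every function $F$ in Proposition 1 is an admissible objective. Since $\min F=F(0)=1$ and $\min\eta=\eta(0)=0$, the corresponding holding costs satisfy $\mathrm{OPT}(h)=\kappa+1$. The regret of $\mathbf s(x)$ is thus
$$F(x)-1+\eta(x),$$
and the regret of $\mathbf s(0)$ is zero. By Proposition 1, this submatrix of the regret matrix has nonnegative rank
$$r_0\ge B^{N-o(1)}=M^{(2\omega+2)(1-\alpha)-o(1)}.$$
Its rows lie in $\mathrm{Box}(\bar h,\delta)$. By Lemma 1, every LP that is exact on this box has size at least $r_0-2n_0-1$. This proves (i).

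For (ii), take $t=\lfloor(n-1)/n_0\rfloor$ copies of the network. For large $M$, we have $t\ge n/(2n_0)$. Arrange the remaining $n-tn_0\ge1$ stages in a path with zero processing times, whose last stage supplies one root in each copy. These stages are forced to have zero service times. They connect the network without changing the policies of any copy, the maximum replenishment time, or the treewidth bound.

For each copy, take the rows in which that copy has the holding costs above and all other costs are zero. Likewise, take the columns in which that copy uses some $\mathbf s(x)$ and all other copies use $\mathbf s(0)$. The resulting regret matrix is block diagonal.

A nonnegative rank-one summand cannot meet two diagonal blocks, since it would then have a positive entry outside them. The nonnegative rank is therefore at least $tr_0$. Apply Lemma 1 to a product of intervals in $\mathbb R^n_+$ that contains these finitely many rows. The size of any exact LP is at least
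$$tr_0-2n-1\ge nM^{2\omega+2-(2\omega+3)\alpha-o(1)},$$
which exceeds $nM^{2\omega+2-\varepsilon}$ for large $M$. ∎

**Verification of Remark 2.** Number the stages of the network in (i) in topological order. For a large number $Z$, give stage $j$ the nominal unit holding cost $Z^j$ and the demand standard deviation $\sigma_j=\bar h_jZ^{-j}$, with safety factor one. Then $\sigma_j$ exceeds the sum of the standard deviations of its successors.

Give each nondemand stage a private demand stage that accounts for the difference. This stage has processing time zero, deadline $M$, and nominal unit cost $Z^{n_0+1}$. Every policy extends to the new stages at zero cost, so the regret submatrix is unchanged. The number of stages at most doubles, and the treewidth bound is preserved. For large $Z$, the condition on unit holding costs holds throughout the box.

### C.2. Proof of Theorem 3

For (i), let $p=\omega$ and fix any clause width $q$. For (ii), let $p=\omega+1$ and $q=3\le\omega$. In either case, suppose that an algorithm runs in time $O(M^{2p-\varepsilon}\ell^c)$. We use it to compute the least number $u^*$ of violated clauses in a $q$-CNF formula with $k$ variables and $w=O(k^q)$ clauses.

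Choose a constant $e\ge\max\{q,2\}$, to be specified below, and let $B=2^{\lceil k/(2pm)\rceil}$. Divide the variables among the $2pm$ digits, with at most $\log_2B$ variables per digit. The digits involved in a clause form an admissible set: in (i) there are only $\omega$ hubs, and in (ii) a clause involves at most three.

Let $F(x)$ be the fraction of violated clauses. This is an admissible objective, so Theorem 2 gives holding costs with
$$\frac{u^*}w\le\mathrm{OPT}(h)-\kappa\le\frac{u^*}w+O(1/B).$$
For large $k$, the last term is at most $1/(8w)$.

Put $Z=8w\big(1+n\lceil\sqrt{2M}\rceil\big)$. Use Theorem 2(c) to compute nonnegative integers $\hat h_j$ with $|\hat h_j-Zh_j|\le1$, and to compute $\kappa$ to within $1/(8w)$. Every policy has $\tau_j\le2M$, so
$$|\mathrm{OPT}(\hat h)-Z\,\mathrm{OPT}(h)|\le n\sqrt{2M}.$$
The algorithm's output on $\hat h$, divided by $Z$, is thus within $1/(8w)$ of $\mathrm{OPT}(h)$. The three errors sum to at most $3/(8w)$, so rounding recovers $u^*$.

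The construction time and the input length are $O(B^{c_1e})$ for an absolute constant $c_1$. The total running time is therefore
$$O\big(B^{(m+e)(2p-\varepsilon)+cc_1e}\big).$$
Since $e/m\to0$, we can choose $e$ so that the exponent is at most $m(2p-\varepsilon/2)$. As $B^{2pm}=O(2^k)$, the running time is $O(2^{(1-\varepsilon/(4p))k})$. The saving $\varepsilon/(4p)$ does not depend on $q$. This contradicts SETH in case (i) and the Max-3-SAT hypothesis in case (ii). ∎
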